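\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}

\title{Clustering Min-Sum Stable Instances with $k+O(\log k)$ One Versus All Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study how many \emph{one versus all} distance queries are needed to find an accurate $k$-clustering of an instance that is $(1+\alpha,\epsilon)$ approximation stable for the min-sum or balanced $k$-median objective. The algorithm of Voevodski, Balcan, R\"oglin, Teng and Xia requires large target clusters, and spends at least $2k\ln(k/\delta)$ queries to reach error $O(\epsilon/\alpha)$ with probability $1-\delta$. We reach this error under the same size assumption with $k+O(\log(k/\delta))$ queries, in time nearly linear in the number of distances read, and without knowing the optimum value. When the optimum value is known up to a constant factor, we also remove the size assumption: for every $s\ge0$, using $k+s$ queries gives error $O(\beta\log(e+\min\{k/(s+1),1/\beta\}))$, where $\beta=\epsilon/\alpha$. We prove that both the additive term in the first result and the trade-off in the second are optimal up to constant factors in the worst case.
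\end{abstract}

\section{Introduction}

When a large collection of protein sequences is clustered, much of the work lies in obtaining the distances. A search program such as BLAST \cite{blast} compares one sequence with the whole collection, and so returns one row of the distance matrix. We would like to make very few of these \emph{one versus all} queries. If there are $k$ clusters, a natural goal is one query for each. In this work we show that this goal can be met up to an additive $O(\log k)$, and that the additive term cannot be avoided.

We use the approximation stability assumption of Balcan, Blum and Gupta \cite{bbg}: every clustering whose cost is within a factor $1+\alpha$ of the optimum misclassifies less than an $\epsilon$ fraction of the points with respect to an unknown target. We write $\beta=\epsilon/\alpha$, and in informal statements we take $\alpha\le1$. Our contribution has three parts, each of which holds for both the \emph{min-sum} and the \emph{balanced $k$-median} objective. If the target clusters are large, then $k+\lceil\frac52\ln\frac k\delta\rceil$ queries give error $O(\beta)$ with probability $1-\delta$ (Theorem~\ref{thm:main}). If the clusters have arbitrary sizes and we have an estimate of the optimum value, then $k$ queries give error $O(\beta\log\frac1\beta)$, and the error falls to $O(\beta)$ as the budget grows to $2k$ (Theorem~\ref{thm:general}). Both bounds are tight (Theorem~\ref{thm:lower}).

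The closest earlier result is the main theorem of Voevodski et al.\ \cite{minsum}. It assumes stability for balanced $k$-median, a known optimum value, and target clusters of size at least $(6+240/\alpha)\epsilon n$. It obtains error $O(\beta)$ from $n'=\frac{1}{(3+120/\alpha)\epsilon}\ln\frac k\delta$ uniformly random queries. The size assumption forces $n'\ge2k\ln\frac k\delta$, and $n'$ can be much larger than this. When the optimum value is unknown, their procedure is run up to $n'n^2$ times. Min-sum is handled by a reduction, which requires stability for a factor larger than 2. Theorem~\ref{thm:main} keeps their size assumption, makes the logarithm additive, and removes the dependence of the number of queries on $\epsilon$ and $\alpha$. It does not use the optimum value, and applies to min-sum for every factor larger than 1. In exchange, our queries are chosen adaptively.

For the ordinary $k$-median objective, where one distance scale serves all clusters, the same authors use $4k+16\ln\frac1\delta$ adaptive queries \cite{active}. For min-sum with small clusters, Balcan and Braverman \cite{bb} obtain error $O(\beta)$ from the distance matrix and a constant-factor estimate of the optimum value, and also study learning the clustering from a random sample. Theorem~\ref{thm:general} reaches their error with $2k$ rows of the matrix. Approximating the objective directly is expensive. The best published polynomial-time ratio that we know of is $O(\log n)$ \cite{bfss}, and the recent approximation scheme for min-sum in \cite{klrsz}, which would give the smaller error $\epsilon$, takes time doubly exponential in $k$.

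Several of our ingredients are borrowed. Testing the product of the radius and the size of a ball comes from \cite{bbg,minsum}, and sampling among the worst served points comes from \cite{active}. We extract clusters by the greedy rule and charging argument of Charikar et al.\ \cite{ckmn}, adapted to balls of different radii. The sampling in Theorem~\ref{thm:general} resembles truncated pivoting for correlation clustering \cite{bgk}, and exponential clocks were used to analyze adaptive sampling in \cite{mrs}.

\section{Preliminaries}

Let $S$ be a set of $n$ points with an unknown metric $d$, and let $2\le k<n$. A query to a point $l$ returns $d(l,x)$ for all $x\in S$, and a queried point is called a \emph{landmark}. We write $B(l,r)=\{x\in S: d(l,x)\le r\}$. A $k$-clustering is a partition $C$ of $S$ into nonempty sets $C_1,\ldots,C_k$.

The min-sum and balanced $k$-median costs of $C$ are
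\[
\Phi(C)=\sum_{i=1}^k\ \sum_{\{x,y\}\subseteq C_i}d(x,y),
\qquad
\Psi(C)=\sum_{i=1}^k|C_i|\min_{c\in C_i}\sum_{x\in C_i}d(x,c).
\]
A point $c$ attaining the minimum is a \emph{median} of $C_i$. Averaging over $c$ and the triangle inequality give $\Psi/2\le\Phi\le\Psi$ \cite{bcr}. Under either objective, the cost of a cluster does not grow when we remove points other than its median.

The distance between two clusterings is $\dist(C,C')=\frac1n\min_\pi\sum_i|C_i\setminus C'_{\pi(i)}|$, where $\pi$ ranges over the matchings (bijections) between their clusters. It satisfies the triangle inequality. The \emph{error} of $C$ is its distance to the target clustering $C_T$.

\begin{definition}[\cite{bbg}]
The instance has the $(1+\alpha,\epsilon)$-property for an objective with optimum value $\OPT$ if every $k$-clustering of cost at most $(1+\alpha)\OPT$ has error less than $\epsilon$.
\end{definition}

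The property does not change when $\epsilon$ is rounded up to a multiple of $1/n$, so in our upper bounds we take $m=\epsilon n$ to be a positive integer. From now on the objective is either $\Phi$ or $\Psi$, and $\OPT>0$ is its optimum value. Our algorithms are the same in both cases.

\section{Algorithm Overview}

In this section we describe our method for large target clusters, which is outlined in Algorithm~\ref{alg:main}. We measure how well a landmark $l$ serves a point $x$ by
\[
t(l,x)=d(l,x)\cdot|B(l,3d(l,x))|,
\]
which can be computed from the query to $l$. The \emph{score} of $x$ is the minimum of $t(l,x)$ over the landmarks chosen so far, and is initially infinite. Each new landmark is drawn from a \emph{pool} of the points with the highest scores, with ties broken arbitrarily. The pool shrinks as we go. Once the queries have been made, a greedy procedure extracts $k$ balls around landmarks, with radii controlled by a threshold $T$.

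\begin{algorithm}[H]
\caption{Shrinking-Pool-Clustering($S,k,b,q$)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $L=\emptyset$;
\FOR{$j=1$ to $q$}
\STATE $P=$ the $\lceil3b\rceil\cdot\max(k-j+1,1)$ points with the highest scores;
\STATE draw $l$ uniformly from $P$, query it, and add it to $L$;
\ENDFOR
\STATE find by binary search a threshold $T$ for which Extract-Clusters($L,T$) leaves at most $b$ points unclustered;
\RETURN the clusters of Extract-Clusters($L,T$), with the unclustered points added arbitrarily;
\end{algorithmic}
\end{algorithm}

The details of line 6 are given in the next section. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\alpha>0$ and $0<\delta<1$. Suppose that $(S,d)$ has the $(1+\alpha,\epsilon)$-property for the min-sum or the balanced $k$-median objective, and that every target cluster has at least $(6+240/\alpha)\epsilon n$ points. Then Algorithm~\ref{alg:main} with $b=60\epsilon n/\alpha$ and
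\[
q=k+\left\lceil\tfrac52\ln\tfrac k\delta\right\rceil
\]
returns a clustering of error less than $(1+120/\alpha)\epsilon$ with probability at least $1-\delta$. It makes at most $q$ one versus all queries, runs in time $O(qn\log n)$, and does not need to know $\OPT$.
\end{theorem}

The intuition is as follows. Stability implies that all but $b$ points lie in $k$ well separated cores, whose radii are bounded in inverse proportion to their sizes. The score puts these cores on a common scale. There is a value, unknown to us, such that all points of a core containing a landmark score at most this value, and all points of a core with no landmark nearby score more. Before step $j$ at least $k-j+1$ cores are of the second kind. The pool therefore avoids every core that contains a landmark, and a query is wasted only if it hits one of the $b$ remaining points. This happens with probability at most $\frac1{3(k-j+1)}$, so the expected waste is bounded by a harmonic sum.

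\section{Algorithm Analysis}

We first complete the description of the algorithm, and state the structure that stability provides. We then prove Theorem~\ref{thm:main}, and extend it to clusters of any size. The supporting lemmas are proved at the end of the section.

\subsection{Algorithm Description}

Given $T\ge0$, we assign to each landmark $l$ the radius
\[
r_l=\max\{d(l,x): x\in S,\ t(l,x)\le T\}.
\]
Thus $r_l\,|B(l,3r_l)|\le T$. We call $B(l,r_l)$ the \emph{inner ball} and $B(l,2r_l)$ the \emph{outer ball} of $l$. Algorithm~\ref{alg:extract} selects landmarks by their inner balls, and forms clusters from their outer balls.

\begin{algorithm}[H]
\caption{Extract-Clusters($L,T$)}
\label{alg:extract}
\begin{algorithmic}[1]
\STATE compute $r_l$ for each $l\in L$; set $U=S$;
\FOR{$j=1$ to $k$}
\STATE choose $l\in L$ that maximizes $|B(l,r_l)\cap U|$;
\STATE $C_j=B(l,2r_l)\cap U$; $U=U\setminus C_j$;
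\ENDFOR
\RETURN $C_1,\ldots,C_k$ and the unclustered points $U$;
\end{algorithmic}
\end{algorithm}

The \emph{candidates} for $T$ are the distinct values $t(l,x)$ with $l\in L$ and $x\in S$. A threshold \emph{succeeds} if it leaves at most $b$ points unclustered. The smallest candidate is 0. The largest succeeds, because it makes every inner ball equal to $S$. If 0 succeeds we use it. Otherwise we keep an interval of candidates whose lower end fails and whose upper end succeeds, and halve it until its ends are adjacent. Line 6 of Algorithm~\ref{alg:main} thus finds a successful candidate that is either 0 or has a failing predecessor. This does not require success to be monotone in $T$.

After sorting the distances from $l$, we get all values $t(l,\cdot)$ in linear time, and each pool is found by sorting the scores. One run of Algorithm~\ref{alg:extract} takes time $O(qn)$ if we keep the counts $|B(l,r_l)\cap U|$ and update them whenever a point leaves $U$. There are at most $\min(qn,n^2)$ candidates, so the search makes $O(\log n)$ runs. The total time is $O(qn\log n)$.

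\subsection{Structure of the Clustering Instance}

Let $C^*=\{C_1^*,\ldots,C_k^*\}$ be an optimal clustering. Let $n_i=|C_i^*|$, let $c_i$ be a median of $C_i^*$, and let $D_i=\sum_{x\in C_i^*}d(x,c_i)$. For a scale $\sigma>0$ we define
\[
u_i=\sigma/n_i,\qquad X_i=C_i^*\cap B(c_i,u_i),\qquad N_i=B(c_i,21u_i).
\]
Under either objective we have
\begin{equation}\label{eq:markov}
\sum_i n_iD_i\le2\,\OPT
\qquad\text{and}\qquad
|C_i^*\setminus X_i|\le n_iD_i/\sigma.
\end{equation}
We say that a set of indices $I$ is a \emph{$(\sigma,b)$-structure} if:
\begin{enumerate}
\item $|X_i|\ge\frac34n_i$ and $|N_i\setminus X_i|\le\frac14n_i$ for all $i\in I$;
\item $d(c_i,c_j)>22\max(u_i,u_j)$ for all distinct $i,j\in I$;
\item at most $b$ points lie outside $\bigcup_{i\in I}X_i$.
\end{enumerate}
The sets $X_i$ with $i\in I$ are the \emph{cores}, and the points outside them are \emph{bad}. A point $l$ is \emph{near} the core $X_i$ if $d(l,c_i)\le\frac92u_i$. A core is \emph{located} if some landmark is near it.

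Lemma~\ref{lem:large} gives such a structure when the target clusters are large, and Lemma~\ref{lem:any} gives one in general. Structural results of this kind originate in \cite{bbg} for large clusters and in \cite{bb} for small ones. We prove the versions that we need.

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that the landmarks locate every core. It follows that every threshold from $7\sigma$ upward succeeds, so the search ends at a threshold of at most $7\sigma$. At such a threshold no cluster can meet two cores, and this forces a one-to-one correspondence between clusters and cores.

\begin{proof}
Let $\sigma=2\,\OPT/b$. By Lemma~\ref{lem:large}, $\{1,\ldots,k\}$ is a $(\sigma,b)$-structure, and each core has at least $\lceil3b\rceil$ points. Write $s=q-k$ and $h_j=\max(k-j+1,1)$, and let $Z$ be the number of steps that draw a bad point.

Suppose that some core is not located at the end. A landmark is near at most one core, so before each step $j$ at least $h_j$ cores are not located. By Lemma~\ref{lem:balls}(2), their points all have score above $\frac52\sigma$. There are at least $\lceil3b\rceil h_j$ such points, so every point in the pool has score above $\frac52\sigma$. By Lemma~\ref{lem:balls}(1), the pool is then disjoint from each core that already contains a landmark. Hence no core is drawn from twice, and one core is never drawn from. It follows that $Z\ge q-(k-1)=s+1$.

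Whatever the history, step $j$ draws a bad point with probability at most $1/(3h_j)$. Therefore
\[
\mathbb E\,2^Z\le\prod_{j=1}^q\Bigl(1+\frac1{3h_j}\Bigr)\le(ek)^{1/3}\Bigl(\frac43\Bigr)^s.
\]
Markov's inequality gives $\Pr[Z\ge s+1]\le k(2/3)^s\le\delta$, where we use $\frac52\ln\frac32>1$. From now on we assume that all cores are located.

By Lemma~\ref{lem:cover}, every threshold of at least $7\sigma$ succeeds. Suppose that the search returns $T>7\sigma$. Then its predecessor $T'$ fails. But $T'\le\max(T',7\sigma)<T$, so $T'$ defines the same balls as the successful threshold $\max(T',7\sigma)$. This contradiction shows that $T\le7\sigma$.

By Lemma~\ref{lem:balls}(4), each of the $k$ extracted clusters meets at most one core. Each of the $k$ cores meets some cluster, because it has more than $b$ points. Hence each core meets exactly one cluster, and different cores meet different clusters. Under this matching, the output disagrees with $C^*$ only on bad points and on unclustered points. Since $C^*$ has error less than $\epsilon$, the output has error less than $\epsilon+2b/n=(1+120/\alpha)\epsilon$. The running time was bounded above. \qed
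\end{proof}

When clusters may be small, the number of missing cores no longer tells us how large the pool should be. We use an estimate $\Lambda$ of $\OPT$ instead, and set $\sigma=\Lambda/(200\beta n)$. The \emph{threshold variant} of Algorithm~\ref{alg:main} takes as its pool all points of score above $\frac52\sigma$, and stops sampling early if the pool is empty. It then runs Extract-Clusters once, with $T=7\sigma$, and adds the unclustered points arbitrarily. Finally, each empty cluster receives one point from a cluster that has at least two.

\begin{theorem}\label{thm:general}
Let $0<\alpha\le1$ and $\beta=\epsilon/\alpha$. Suppose that $(S,d)$ has the $(1+\alpha,\epsilon)$-property for the min-sum or the balanced $k$-median objective, and that we are given $\Lambda$ with $\OPT/\rho\le\Lambda\le\OPT$. Let $s\ge0$ be an integer and let
\[
\kappa=\min\Bigl\{\frac k{s+1},\frac1\beta\Bigr\}.
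\]
With $q=k+s$ queries, the threshold variant returns in time $O(qn\log n)$ a clustering of error $O(\rho\beta\ln(e+\kappa))$ with probability at least $1-e^{-2(s+1)}$.
\end{theorem}

In particular, for constant $\rho$, taking $q=2k+\lceil\ln\frac1\delta\rceil$ gives error $O(\beta)$ with probability at least $1-\delta$, whatever the cluster sizes.

\begin{proof}
We have $\sigma\le\alpha\OPT/(200m)$, so Lemma~\ref{lem:any} gives a $(\sigma,b)$-structure with $b=55\,\OPT/\sigma$. Here $\beta n\le b=O(\rho\beta n)$. Let $R$ be the total size of the cores that are not located. By Lemma~\ref{lem:clocks}, $R=O(b\ln(e+\kappa))$ with the stated probability. By Lemma~\ref{lem:cover}, at most $b+R$ points are left unclustered.

We claim that Extract-Clusters does not split a located core $X_i$. Consider the first round whose outer ball meets $X_i$, if there is one. At that time $X_i\subseteq U$, and by Lemma~\ref{lem:balls}(3) some inner ball contains $X_i$. So the chosen inner ball has at least $|X_i|$ points. By Lemma~\ref{lem:balls}(4) it meets $X_i$, and by Lemma~\ref{lem:balls}(3) the outer ball contains $X_i$. This proves the claim.

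Each extracted cluster meets at most one core, by Lemma~\ref{lem:balls}(4). Hence there is a matching with $C^*$ that is correct on every clustered point of a located core, and so is wrong on at most $2(b+R)$ points. An empty cluster is matched with a nonempty cluster of $C^*$, all of whose points are among these mistakes. Filling the empty clusters therefore at most doubles the number of mistakes, and the error is less than $\epsilon+4(b+R)/n$. The running time is bounded as before. \qed
\end{proof}

\begin{lemma}\label{lem:large}
Under the assumptions of Theorem~\ref{thm:main}, let $b=60m/\alpha$ and $\sigma=2\,\OPT/b$. Then $\{1,\ldots,k\}$ is a $(\sigma,b)$-structure, and every core has more than $3b$ points.
\end{lemma}

\begin{proof}
Number the target clusters so that $C^*$ makes fewer than $m$ mistakes under the identity matching. Then $n_i>5m+4b$. By (\ref{eq:markov}) there are at most $b$ bad points, so $|X_i|\ge\frac34n_i$ and $|X_i|>5m+3b$. Also $D_i\le b\sigma/n_i\le\sigma/4$.

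Suppose that $i\ne j$, $n_i\ge n_j$ and $d(c_i,c_j)\le22u_j$. Choose $m$ correctly classified points of $X_i\setminus\{c_i\}$ and move them to $C_j^*$. Each is within $23u_j$ of $c_j$. Thus $\Phi$ grows by at most $m(23\sigma+D_j)$. Using $c_j$ as the center and $m\le n_j/5$, we see that $\Psi$ grows by at most
\[
(n_j+m)(D_j+23mu_j)-n_jD_j\le m\sigma\bigl(\tfrac14+\tfrac65\cdot23\bigr).
\]
Both amounts are below $30m\sigma=\alpha\OPT$. So the new clustering makes fewer than $m$ mistakes under some matching $\pi$. Under the identity it makes at least $m$ and fewer than $2m$ mistakes, so $\pi$ is not the identity. Take a target cluster on which the two matchings differ. Each of its points is a mistake for at least one of them, so it has fewer than $3m$ points. This contradiction proves condition 2.

By condition 2, $N_i$ contains no point of another core. Hence $|N_i\setminus X_i|\le b\le n_i/4$. \qed
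\end{proof}

\begin{lemma}\label{lem:any}
If the instance has the $(1+\alpha,\epsilon)$-property with $\alpha\le1$, and $0<\sigma\le\alpha\OPT/(200m)$, then it has a $(\sigma,55\,\OPT/\sigma)$-structure.
\end{lemma}

\begin{proof}
Call a pair of points a \emph{witness} for a clustering $C$ if it lies within one cluster in exactly one of $C$ and $C^*$. Every matching between $C$ and $C^*$ is wrong on some point of a witness. If $C$ costs at most $\OPT+200m\sigma$, then $\dist(C,C^*)<2\epsilon$, so $C$ cannot have $2m$ disjoint witnesses.

Call $C_i^*$ \emph{tight} if $D_i\le\sigma/4$. By (\ref{eq:markov}), a tight cluster has $|X_i|\ge\frac34n_i$, and the other clusters hold at most $\sum_i4n_iD_i/\sigma\le8\,\OPT/\sigma$ points. Call two tight clusters \emph{close} if $d(c_i,c_j)\le42\max(u_i,u_j)$. Fix a maximal family of disjoint close pairs $(i,j)$, each ordered so that $n_i\ge n_j$. We show that these pairs hold fewer than $16m$ points.

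First consider a pair with $n_i\ge2$. For any $a\le\lfloor n_i/2\rfloor$ we can move $a$ points of $X_i\setminus\{c_i\}$ to $C_j^*$. Pairing them with points left behind gives $a$ disjoint witnesses. A moved point $x$ has $d(x,c_j)\le43u_j$ and $\sum_{y\in C_j^*}d(x,y)\le44\sigma$, so $\Phi$ grows by at most $44a\sigma$. For $\Psi$ there are two cases. If $a\le n_j$, we keep the center $c_j$, and the increase is at most $aD_j+2n_j\cdot43au_j\le90a\sigma$. If $a>n_j$, we use a moved point as the center, and the enlarged cluster costs at most $2a(2au_i+44\sigma)\le90a\sigma$. Moving $2m$ points in total, from any of these pairs, would give $2m$ disjoint witnesses at an extra cost of at most $180m\sigma$. Hence the sum of $\lfloor n_i/2\rfloor$ over these pairs is less than $2m$. Since $n_i+n_j\le6\lfloor n_i/2\rfloor$, they hold fewer than $12m$ points.

The remaining pairs consist of two singletons. Suppose that there are at least $2m$ of them. Merge $m'=\min(2m,n-k)$ of these pairs, at a cost of at most $84\sigma$ each. Restore the number of clusters by turning $m'$ of the $n-k$ non-median points of $C^*$ into singletons. If $m'=2m$, we get $2m$ disjoint witnesses at an extra cost of at most $168m\sigma$. If $m'=n-k$, only the merged pairs have positive cost, and the total is at most $168m\sigma<\OPT$. Both cases are impossible, so these pairs hold fewer than $4m$ points.

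Let $I_0$ index the tight clusters that are in none of the pairs. By maximality no two of them are close. So they satisfy condition 2, and the balls $N_i$ for $i\in I_0$ are disjoint. The number $b_0$ of points outside $\bigcup_{i\in I_0}X_i$ satisfies
\[
b_0\le8\,\OPT/\sigma+16m+2\,\OPT/\sigma\le11\,\OPT/\sigma.
\]
The sets $N_i\setminus X_i$ for $i\in I_0$ are disjoint and consist of such points. Thus the clusters in $I_0$ with $|N_i\setminus X_i|>n_i/4$ hold at most $4b_0$ points. Removing them from $I_0$ gives a structure with at most $5b_0$ bad points. \qed
\end{proof}

\begin{lemma}\label{lem:balls}
In a $(\sigma,b)$-structure no point is near two cores, and the following hold for every core $X_i$ and landmark $l$.
\begin{enumerate}
\item If $l,x\in X_i$, then $t(l,x)\le\frac52\sigma$.
\item If $x\in X_i$ and $t(l,x)\le\frac52\sigma$, then $l$ is near $X_i$.
\item Let $T\ge7\sigma$. If $l$ is near $X_i$, then its inner ball contains $X_i$. If the inner ball of $l$ meets $X_i$, then its outer ball contains $X_i$.
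\item Let $T\le7\sigma$, and suppose that the outer ball of $l$ meets $X_i$. Then it meets no other core. If in addition the inner ball has at least $|X_i|$ points, then the inner ball meets $X_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point near $X_i$ and $X_j$ would give $d(c_i,c_j)\le9\max(u_i,u_j)$, against condition 2. Below we use that $X_i$ has diameter at most $2u_i$ and that $|N_i|\le\frac54n_i$.

For part 1, $d(l,x)\le2u_i$ and $B(l,6u_i)\subseteq N_i$, so $t(l,x)\le2u_i\cdot\frac54n_i=\frac52\sigma$.

For part 2, if $d(l,x)\ge u_i$ then $B(l,3d(l,x))$ contains $X_i$, and so $d(l,x)\cdot\frac34n_i\le\frac52\sigma$. In all cases $d(l,x)\le\frac{10}3u_i$, and hence $d(l,c_i)\le\frac{13}3u_i<\frac92u_i$.

For part 3, let $l$ be near $X_i$ and let $x\in X_i$. Then $d(l,x)\le\frac{11}2u_i$ and $B(l,\frac{33}2u_i)\subseteq N_i$. So $t(l,x)\le\frac{55}8\sigma<T$, and $x$ is in the inner ball. Now let $l$ be any landmark whose inner ball meets $X_i$. If $r_l\ge2u_i$, the outer ball contains $X_i$ by the triangle inequality. Otherwise $d(l,c_i)<3u_i$, so $l$ is near $X_i$ and the inner ball already contains $X_i$.

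For part 4, suppose that the outer ball meets two cores, named $X_i$ and $X_j$ so that $n_i\ge n_j$. Their points are more than $20u_j$ apart, so $r_l>5u_j$. Then $B(l,3r_l)$ contains both cores, and
\[
T\ge r_l\,|B(l,3r_l)|>5u_j\cdot\tfrac32n_j>7\sigma,
\]
a contradiction. Finally, suppose that the outer ball meets $X_i$, and that the inner ball has at least $|X_i|$ points but misses $X_i$. If $r_l\ge2u_i$, then $B(l,3r_l)$ contains both $X_i$ and the inner ball, so $r_l\cdot\frac32n_i\le7\sigma$. In all cases $r_l\le5u_i$. The inner ball lies within distance $u_i+3r_l$ of $c_i$, so it is a subset of $N_i\setminus X_i$. It then has at most $n_i/4<|X_i|$ points, again a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:cover}
In a $(\sigma,b)$-structure, if $T\ge7\sigma$ then the number of points clustered by Extract-Clusters is at least the total size of the located cores.
\end{lemma}

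\begin{proof}
We show by induction on $j$ that if $Y$ is a union of at most $j$ located cores, then $j$ rounds started from any set $U$ cluster at least $|Y\cap U|$ points. This is clear if $Y$ is empty. Otherwise let $B$ be the inner ball and $C_1$ the cluster of the first round.

If $B$ meets a core $X_i\subseteq Y$, then $C_1\supseteq X_i\cap U$ by Lemma~\ref{lem:balls}(3). If $B$ misses $Y$, take any core $X_i\subseteq Y$. It lies in some inner ball, so the greedy choice gives $|B\cap U|\ge|X_i\cap U|$. In both cases $C_1$ has at least $|X_i\cap U|$ points outside $Y'=Y\setminus X_i$. By induction the other rounds cluster at least $|(Y'\cap U)\setminus C_1|$ points. The total is at least
\[
|X_i\cap U|+|Y'\cap C_1|+|(Y'\cap U)\setminus C_1|=|Y\cap U|,
\]
as required. \qed
\end{proof}

\begin{lemma}\label{lem:clocks}
Consider a $(\sigma,b)$-structure with $b\ge\beta n$, and run the threshold variant with $q=k+s$. With probability at least $1-e^{-2(s+1)}$, the cores that are not located have total size at most $e^4(8+\lambda)b$, where $\lambda=2\ln(e+\kappa)$.
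\end{lemma}

\begin{proof}
Give each point an independent exponential clock of rate 1, and in each step take the point of the pool with the smallest clock. The pool only loses points, and a chosen point leaves it. By memorylessness, this is the same as uniform sampling. The clock $E_i$ of a core is the smallest clock of its points. These clocks are independent and exponential, with rates $a_i=|X_i|$.

Regard each core and each bad point as one \emph{item}, and sort the items by their clocks. Call a core \emph{late} if at least $q$ items precede it. We claim that a core $X_i$ that is not located is late. By Lemma~\ref{lem:balls}(2) it stays in the pool throughout, so $q$ landmarks are chosen, all with clocks below $E_i$. By Lemma~\ref{lem:balls}(1) they belong to distinct items, which proves the claim.

For each integer $j\ge s+1$ let
\[
\theta_j=\frac j{e^4b},\qquad H_j=\{i\in I: a_i\theta_j>\lambda\},\qquad Y_j=\sum_{i\in H_j:\,E_i>\theta_j}a_i.
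\]
We consider two events for each $j$. The first is that at least $j$ bad points have clocks of at most $\theta_j$. Its probability is at most $(b\theta_j)^j/j!\le e^{-3j}$. The second is that $Y_j>8j/\theta_j$. Since $|H_j|\le\min(k,n\theta_j)\le j\kappa$, we have
\[
\mathbb E\,e^{\theta_jY_j/2}\le\prod_{i\in H_j}\bigl(1+e^{-a_i\theta_j/2}\bigr)\le\exp\Bigl(\frac{j\kappa}{e+\kappa}\Bigr)\le e^j.
\]
So the second event also has probability at most $e^{-3j}$. As $2\sum_{j>s}e^{-3j}\le e^{-2(s+1)}$, we may assume that none of these events occurs.

Suppose that there are $J\ge1$ late cores, and put $j=s+J$. The first $q$ items include at most $k-J$ cores, and hence at least $j$ bad points. One of these has a clock above $\theta_j$, so every late core has $E_i>\theta_j$. The late cores in $H_j$ have total size at most $Y_j\le8j/\theta_j$. The others have total size at most $J\lambda/\theta_j\le j\lambda/\theta_j$. The sum is at most $e^4(8+\lambda)b$. \qed
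\end{proof}

\section{Lower Bounds}

We now show that neither theorem can be improved, even with unlimited computation. The hard instances hide clusters among stray points that look the same as cluster points until they are queried.

\begin{theorem}\label{thm:lower}
Let $0<\alpha\le1$ and $\beta=\epsilon/\alpha$. The following hold for either objective, for all sufficiently large $n$, and for randomized algorithms that know $\alpha$, $\epsilon$ and $\OPT$.
\begin{enumerate}
\item Let $A\ge246$, $4\le k\le1/(2A\beta)$ and $0<\delta<1/2$. An algorithm that has error less than $A\beta/2$ with probability at least $1-\delta$ on every instance satisfying the assumptions of Theorem~\ref{thm:main} needs, in the worst case, at least $k+\frac1{12A}\ln\frac k\delta-6$ queries.
\item There are absolute constants $c,\kappa_0>0$ with the following property. Suppose that $\kappa=\min\{k/(s+1),1/\beta\}\ge\kappa_0$ and $1/\alpha\ge\max\{s+1,\lceil492\beta k\rceil\}$. Then every algorithm that makes at most $k+s$ queries has error at least $c\beta\ln\kappa$ with probability at least $1/3$ on some instance with the $(1+\alpha,\epsilon)$-property.
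\end{enumerate}
\end{theorem}

Part 1 with $A=246$ applies to the error of Theorem~\ref{thm:main}, and larger $A$ covers any other constant multiple of $\beta$. The size assumption itself implies $k\le1/(240\beta)$, so the range of $k$ is complete up to a constant factor. Part 2 shows that the bound of Theorem~\ref{thm:general} is the best possible function of $k$, $s$ and $\beta$ when $\kappa\ge\kappa_0$.

We use one construction for both parts. Let $A\ge246$, and let $G$ be an integer with $2A\beta k\le G\le1/\alpha$. Set
\[
g=\lfloor(k-1)/G\rfloor-1,\qquad M=\lceil A\beta n/G\rceil,\qquad z=\lfloor\beta n/(2G)\rfloor,
\]
and assume that $g\ge2$. A \emph{block} is a set of points at mutual distance 0. A \emph{star} consists of one \emph{hub} block and $g$ \emph{leaf} blocks, each with $M$ points, together with $z$ \emph{stray} points. The hub is at distance 1 from the rest of the star. All other pairs of the star that do not share a block are at distance 2.

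The instance has $G$ stars. The remaining points form $k-G(g+1)\ge1$ \emph{padding} blocks of size at least $M$, which is possible because $kM+Gz\le n$ for large $n$. The stars and the padding blocks are the \emph{components}, and points in different components are at distance $n^3$. The target has one cluster for each block, and the strays join their hub.

Lemma~\ref{lem:stable} shows that this pseudometric has the $(1+\alpha,\epsilon)$-property. To obtain a metric, add a small $\xi>0$ to the distance between every two distinct points. There are finitely many clusterings, so for small $\xi$ this creates no new $(1+\alpha)$-approximation. It also does not change what the queries reveal.

\begin{proof}
Name the points by a uniformly random permutation. All parameters, including the number of queries $q$, stay fixed as $n\to\infty$. We reveal the components and the hubs for free. A query then gives new information only if it is made to an unidentified point of a star. It either \emph{finds} the leaf block of that point, or shows that the point is a stray, which we call a \emph{miss}.

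Given the history, the unfound blocks of a star are placed uniformly among its unidentified points. If there are $v\ge1$ such blocks, a query to one of these points misses with probability $z'/(vM+z')$ for some $z-q\le z'\le z$. This tends to $p_v=1/(1+2Av)$. Outside an event of probability $o(1)$, we may therefore couple the run with independent variables $F_{a,v}$ satisfying $\Pr[F_{a,v}\ge f]=p_v^f$ for integers $f\ge0$. While star $a$ has $v$ unfound blocks, the first $F_{a,v}$ queries to its unidentified points miss, and the next finds a block.

For $1\le w<g$, leaving at most $w$ blocks of star $a$ unfound takes at least $F_a(w)=\sum_{v=w+1}^gF_{a,v}$ misses. The number of nonzero terms has mean $\mu\ge\frac1{3A}\ln\frac{g+1}{w+1}$ and variance at most $\mu$. If $\mu\ge8$, Chebyshev's inequality shows that it is at least $\mu/2$ with probability at least $1/2$. Hence in all cases
\begin{equation}\label{eq:misses}
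\Pr\Bigl[F_a(w)\ge\frac1{6A}\ln\frac{g+1}{w+1}-4\Bigr]\ge\frac12.
\end{equation}

Suppose that star $a$ ends with $v_a$ unfound blocks. If $v_a\ge1$, condition on the history, the output, and the union $Q$ of these blocks. The blocks then form a uniformly random partition of $Q$ into equal parts. The intersection of one of them with an output cluster $C_j$ has hypergeometric size, with mean $|C_j\cap Q|/v_a$ and variance at most $M$. With probability $1-o(1)$ all these sizes are within $o(M)$ of their means. Different blocks are matched with different clusters, so any matching is correct on at most $M+o(M)$ points of $Q$. Therefore, with probability $1-o(1)$, the number of mistakes is at least
\begin{equation}\label{eq:mistakes}
M\sum_{a=1}^G\bigl(v_a-\tfrac32\bigr).
\end{equation}

For part 1 take $G=1$, so that $g=k-2$. Each target cluster has at least $M\ge(6+240/\alpha)\epsilon n$ points. By (\ref{eq:mistakes}), error below $A\beta/2$ requires $v_1\le1$, and thus $q\ge k-3+F_1(1)$. By (\ref{eq:misses}), $F_1(1)\ge\frac1{6A}\ln k-5$ with probability at least $1/2>\delta$. Also, for $f=\lfloor\frac1{6A}\ln\frac1\delta\rfloor$, we have $F_1(1)\ge F_{1,2}\ge f$ with probability $(1+4A)^{-f}\ge\delta^{2/3}>\delta$. For large $n$ the algorithm must therefore have both
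\[
q\ge k-8+\tfrac1{6A}\ln k
\qquad\text{and}\qquad
q\ge k-4+\tfrac1{6A}\ln\tfrac1\delta.
\]
Averaging these bounds proves part 1.

For part 2 take $A=246$ and $G=\max\{s+1,\lceil2A\beta k\rceil\}$. For large $\kappa$ we have $g=\Omega(\kappa)$. Let $w=\lfloor\sqrt g\rfloor$, and let $y=\min\{w,\frac1{6A}\ln\frac{g+1}{w+1}-4\}=\Omega(\ln\kappa)$. By (\ref{eq:misses}) and independence, with probability at least $1/2$ at least half of the stars have $F_a(w)\ge y$. Let $f_a$ be the number of misses in star $a$. Each of these stars has $v_a>w$ or $f_a\ge y$, so
\[
\sum_a(v_a+f_a)\ge Gy/2.
\]
Counting queries gives $\sum_a(g-v_a+f_a)\le k+s\le G(g+3)$, and so $\sum_a(f_a-v_a)\le3G$. Together these imply $\sum_av_a\ge G(y/4-3/2)$. By (\ref{eq:mistakes}), the error is at least $A\beta(y/4-3)=\Omega(\beta\ln\kappa)$ with probability at least $1/2-o(1)$. For large $n$, some fixed naming of the points therefore gives this error with probability at least $1/3$. \qed
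\end{proof}

\begin{lemma}\label{lem:stable}
For large $n$, the pseudometric constructed above has the $(1+\alpha,\epsilon)$-property for both objectives.
\end{lemma}

\begin{proof}
In the target each star costs $V=z(M+z-\chi)$, where $\chi=1$ for $\Phi$ and $\chi=0$ for $\Psi$. Since $z\le M/492$, we have $V\le M^2/400$.

Consider a partition of one star into $p$ clusters, and let $\phi_{ij}$ be the fraction of block $i$ that lies in cluster $j$. Different blocks are at distance at least 1, and $\Psi\ge\Phi$. By the Cauchy--Schwarz inequality, the cost is at least
\begin{equation}\label{eq:star}
\frac{M^2}2\Bigl(\sum_j\Bigl(\sum_i\phi_{ij}\Bigr)^2-\sum_{i,j}\phi_{ij}^2\Bigr)
\ge\frac{M^2}2\Bigl(\frac{(g+1)^2}p-\sum_i\max_j\phi_{ij}\Bigr).
\end{equation}
In particular, if $p=g+1-h$ with $h\ge1$, then the cost is at least $hM^2/2$.

Now suppose that $p=g+1$ and that the cost is at most $2V$. Call a cluster holding the largest part of a block its \emph{home}. By (\ref{eq:star}), the number $\nu_1$ of block points away from home is at most $M/100$. Two blocks cannot share a home, because $(0.99M)^2>2V$. So each cluster is the home of exactly one block. This block forms a majority of the cluster, and hence contains a median. Let $\nu_2$ be the number of strays outside the home of the hub. We count separately the block points away from home, these $\nu_2$ strays, and the other strays. Under either objective the cost is at least
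\begin{align*}
&0.99M\nu_1+1.98M\nu_2+(z-\nu_2)(M+z-\chi-\nu_1-\nu_2)\\
&\qquad\ge V+(0.99M-z)\nu_1+(0.98M-2z)\nu_2\ \ge\ V+0.9M(\nu_1+\nu_2).
\end{align*}
In particular, every partition of a star into $g+1$ clusters costs at least $V$.

Let $C$ be a $(1+\alpha)$-approximation for the whole instance. Its cost is at most $(1+\alpha)GV\le(G+1)V$, so none of its clusters meets two components. Let $J$ be the total amount by which stars fall short of $g+1$ clusters. Every padding block uses at least one cluster, so at most $2J$ stars have a number of clusters other than $g+1$. The cost is then at least $(G-2J)V+JM^2/2$, which forces $J=0$. Thus each padding block is one cluster and each star has $g+1$ clusters. Each star costs at least $V$, and therefore at most $2V$. Summing the bound above over the stars shows that $C$ makes at most $\alpha GV/(0.9M)<2\alpha Gz\le\epsilon n$ mistakes. \qed
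\end{proof}

\section{Conclusion}

For stable min-sum and balanced $k$-median instances with large clusters, error $O(\epsilon/\alpha)$ takes one query per cluster and $\Theta(\log(k/\delta))$ more. For arbitrary cluster sizes, given an estimate of the optimum value, we have determined the best error attainable with $k+s$ queries as a function of $k$, $s$ and $\epsilon/\alpha$. Our lower bound for this trade-off uses small $\alpha$ when $s$ or $\beta k$ is large, so a better trade-off may hold for constant $\alpha$. It also remains open whether the same trade-off can be achieved without an estimate of the optimum value.

\begin{thebibliography}{99}

\bibitem{blast}
S.~F. Altschul, W.~Gish, W.~Miller, E.~W. Myers, and D.~J. Lipman.
Basic local alignment search tool.
\emph{J. Mol. Biol.}, 215(3):403--410, 1990.

\bibitem{bbg}
M.-F. Balcan, A.~Blum, and A.~Gupta.
Clustering under approximation stability.
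\emph{J. ACM}, 60(2), 2013. Preliminary version in \emph{SODA}, 2009.

\bibitem{bb}
M.-F. Balcan and M.~Braverman.
Finding low error clusterings.
In \emph{COLT}, 2009.

\bibitem{bcr}
Y.~Bartal, M.~Charikar, and D.~Raz.
Approximating min-sum $k$-clustering in metric spaces.
In \emph{STOC}, 2001.

\bibitem{bfss}
B.~Behsaz, Z.~Friggstad, M.~R. Salavatipour, and R.~Sivakumar.
Approximation algorithms for min-sum $k$-clustering and balanced $k$-median.
\emph{Algorithmica}, 81, 2019.

\bibitem{bgk}
F.~Bonchi, D.~Garc\'ia-Soriano, and K.~Kutzkov.
Local correlation clustering.
arXiv:1312.5105, 2013.

\bibitem{ckmn}
M.~Charikar, S.~Khuller, D.~M. Mount, and G.~Narasimhan.
Algorithms for facility location problems with outliers.
In \emph{SODA}, 2001.

\bibitem{klrsz}
Karthik C.~S., E.~Lee, Y.~Rabani, C.~Schwiegelshohn, and S.~Zhou.
A fixed parameter sublinear time approximation scheme for metric min-sum clustering.
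arXiv:2610.15148, 2026.

\bibitem{mrs}
K.~Makarychev, A.~Reddy, and L.~Shan.
Improved guarantees for $k$-means++ and $k$-means++ parallel.
In \emph{NeurIPS}, 2020.

\bibitem{minsum}
K.~Voevodski, M.-F. Balcan, H.~R\"oglin, S.-H. Teng, and Y.~Xia.
Clustering protein sequences given the approximation stability of the min-sum objective function.
arXiv:1101.3620, 2011.

\bibitem{active}
K.~Voevodski, M.-F. Balcan, H.~R\"oglin, S.-H. Teng, and Y.~Xia.
Active clustering of biological sequences.
\emph{J. Mach. Learn. Res.}, 13:203--225, 2012. Earlier version: arXiv:1009.5168.

\end{thebibliography}

\end{document}
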